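# A Short Proof of the Finiteness of Thurber's Geometric Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

A natural way to maximize a linear form over a polyhedron is to start at a feasible point, follow the gradient of some face through that point until a constraint intervenes, and repeat. In 1958 Thurber [8] proved that this procedure ends after finitely many steps, either at a solution or with a ray on which the form is unbounded. He also bounded the number of steps. His theorem assumes neither boundedness nor nondegeneracy, and it holds *however the faces are chosen*. Related methods, such as those of Rosen [7] and of Chang and Murty [3], prescribe the direction. For an unrestricted choice I know of no proof other than Thurber's.

The difficulty is that a face may be left and used again later. Thurber orders the faces by their rates of ascent and compares the whole path between two uses of a face with its chord. He deduces that a slower face was used in between, turns this into a recurrence, and solves the recurrence by induction.

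The proof given here keeps his ordering and replaces the rest by a comparison of two consecutive steps. Each step receives a binary number, and a one-line identity shows that the number increases. Finiteness and Thurber's bounds follow at once. The same numbers give a further bound which, in fixed dimension, is polynomial in the number of constraints.

An increasing string of binary digits is a known device for pivot algorithms, used by Fukuda and Matsui [5] for the criss-cross method. The new ingredient is the choice of digits, which record the position of the current point relative to certain fixed half-spaces. For the existence of a direction of motion, Thurber's five preparatory lemmas are replaced by the standard projection on a cone (Moreau [6]; see also [2], [3], [4]). No novelty is claimed for that part. The proof of the main theorem, in §§4–6, uses no cited result.

## §2. The problem

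Let $A$ be a real $m\times n$ matrix with rows $R_1,\dots,R_m$, and let $b\in\mathbb R^m$ and $p\in\mathbb R^n$. We are to maximize
$$L(x)=p\cdot x\qquad\text{on}\qquad D=\{x\in\mathbb R^n : Ax\ge b\}.$$
A point of $D$ at which the maximum is attained is a *solution*.

## §3. Notation and the assertions to be proved

For $I\subseteq\{1,\dots,m\}$, possibly empty, let:

- $F_I=\{x\in D : R_r\cdot x=b_r \text{ for all } r\in I\}$;
- $V_I=\{u : R_r\cdot u=0 \text{ for all } r\in I\}$;
- $p_I$ be the orthogonal projection of $p$ on $V_I$.

We call $F_I$ a *face* and $p_I$ its *gradient*. As in [8], a face is specified by its set of rows $I$.

Since $p-p_I$ is orthogonal to $V_I$, the function $(p-p_I)\cdot x$ is constant on $F_I$, and $p\cdot p_I=|p_I|^2$. Thus $|p_I|$ is the rate of increase of $L$ per unit distance along $p_I$. For any two faces we also obtain, by expanding the right side,
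$$2\,(p-p_K)\cdot p_I=|p_I|^2-|p_K|^2+|p_I-p_K|^2. \tag{1}$$

For $w\in D$, let
$$J(w)=\{r : R_r\cdot w=b_r\},\qquad C(w)=\{u : R_r\cdot u\ge0 \text{ for all } r\in J(w)\}.$$
The closed convex cone $C(w)$ consists of those $u$ such that $w+\lambda u\in D$ for some $\lambda>0$. A face $F_I$ is *admissible at $w$* if $w\in F_I$, $p_I\ne0$ and $p_I\in C(w)$.

The algorithm starts at a given $w^0\in D$. At each point it selects any admissible face and moves as far as $D$ permits along the gradient of that face. Thurber's result is the following.

**Main Theorem.** *For every $w^0\in D$ and every choice of admissible faces:*

3.1) *If no face is admissible at the current point, that point is a solution.*

3.2) *If the selected gradient can be followed indefinitely, $L$ is unbounded above on $D$.*

3.3) *One of these two events occurs after finitely many steps. More precisely, number the nonempty faces with nonzero gradient $F_1,\dots,F_h$ (so $h\le2^m$) in such a way that their gradients satisfy $|p_1|\le\dots\le|p_h|$. Then at most $2^{i-1}$ steps use $F_i$, and the sequence $w^0,w^1,\dots$ has at most $2^h$ terms.*

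(Note: Including empty faces in the list would only weaken these bounds. The parenthetical bound $2^{2^n}$ in [8, §6] must be read as $2^{2^m}$, since polygons with many sides exclude a bound in $n$ alone.)

## §4. The existence of a direction of motion

**Theorem 1.** *Let $w\in D$, and let $v=v(w)$ be the point of $C(w)$ nearest to $p$. Then $v$ is the gradient of a face containing $w$, and*
$$(p-v)\cdot u\le0\qquad\text{for all } u\in C(w). \tag{2}$$

**Proof.** Let $I=\{r\in J(w) : R_r\cdot v=0\}$, so that $w\in F_I$ and $v\in V_I$. If $v+\varepsilon u\in C(w)$ for all small $\varepsilon>0$, then $|p-v-\varepsilon u|^2\ge|p-v|^2$ for these $\varepsilon$, and hence $(p-v)\cdot u\le0$.

This applies to every $u\in C(w)$, which gives (2). It also applies to both $u$ and $-u$ when $u\in V_I$, because $R_r\cdot v>0$ for $r\in J(w)\setminus I$. So $p-v$ is orthogonal to $V_I$, that is, $v=p_I$. ∎

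**Corollary 1.** *If $w\in D$ is not a solution, then $v\neq0$, so the face in Theorem 1 is admissible at $w$. Moreover, $v/|v|$ is then the unique unit vector $u\in C(w)$ maximizing $p\cdot u$.*

**Proof.** If $v=0$, then (2) with $u=x-w$ gives $L(x)\le L(w)$ for all $x\in D$. Hence $v\ne0$. For a unit vector $u\in C(w)$, (2) gives $p\cdot u\le v\cdot u\le|v|$, with equality throughout exactly when $u=v/|v|$. ∎

## §5. The algorithm

Given $w^k\in D$, proceed as follows.

a) If no face is admissible at $w^k$, stop. Otherwise select any admissible face $F_I$.

b) If $R_r\cdot p_I\ge0$ for all $r$, stop.

c) Otherwise take the *step*
$$w^{k+1}=w^k+\lambda p_I,\qquad \lambda=\min_{r\,:\,R_r\cdot p_I<0}\ \frac{b_r-R_r\cdot w^k}{R_r\cdot p_I}.$$

In case a), $w^k$ is a solution by Corollary 1. In case b), the point $w^k+\mu p_I$ lies in $D$ for all $\mu\ge0$, and the value of $L$ there is $L(w^k)+\mu|p_I|^2$, which is unbounded. This proves 3.1) and 3.2).

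In case c), $\lambda$ is the largest number for which $w^k+\lambda p_I\in D$. It is positive because $p_I\in C(w^k)$, and its maximality gives $p_I\notin C(w^{k+1})$. Therefore *consecutive steps have different gradients*.

## §6. Finiteness

Let $F_1,\dots,F_h$ be numbered as in 3.3). Any sublist containing all the faces used would serve equally well. Choose $x_\nu\in F_\nu$ and put
$$g_\nu(x)=(p-p_\nu)\cdot(x-x_\nu).$$
By §3, $g_\nu$ vanishes on $F_\nu$. To a step that starts at $w$ and uses $F_i$, assign the set and the number
$$S=\{\nu\le i : g_\nu(w)\ge0\},\qquad B=\sum_{\nu\in S}2^{h-\nu}.$$
Since $w\in F_i$, the largest element of $S$ is $i$.

**Theorem 2.** *The number $B$ increases strictly from each step to the next.*

**Proof.** Let a step go from $w$ to $w'=w+\lambda p_i$ using $F_i$, and let the next step use $F_j$. Call their sets $S$ and $S'$. By (1) and the ordering of the faces,
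$$g_\nu(w')-g_\nu(w)=\lambda\,(p-p_\nu)\cdot p_i\ \ge\ \frac\lambda2\,|p_i-p_\nu|^2\qquad(\nu\le i). \tag{3}$$
Hence every element of $S$ smaller than $j$ belongs to $S'$.

The index $j$ belongs to $S'$ but not to $S$. Indeed, either $j>i$, or else (3) and $p_j\ne p_i$ give $g_j(w)<g_j(w')=0$.

So $B$ gains $2^{h-j}$ and loses at most $\sum_{\nu>j}2^{h-\nu}=2^{h-j}-1$. ∎

**Corollary 2.** *The number $N(i)$ of steps using $F_i$ is at most $2^{i-1}$, and there are at most $2^h-1$ steps in all.*

**Proof.** Different steps have different nonempty sets $S\subseteq\{1,\dots,h\}$, and exactly $2^{i-1}$ such sets have largest element $i$. ∎

This proves 3.3) and completes the proof of the Main Theorem. The remaining sections are supplements.

## §7. A bound in fixed dimension

When $h$ is large compared with $n$, most sets $S$ cannot occur. We use the classical fact that the complement of at most $s$ hyperplanes in $\mathbb R^n$ has at most $\sum_{r=0}^n\binom sr$ connected components (see Buck [1]). This sum is at most $(s+1)^n$.

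**Theorem 3.** *For every $w^0\in D$ and every choice of admissible faces, $N(i)\le i^n$, and the total number of steps is at most $(m+1)^{n^2-1}$.*

**Proof.** By Theorem 2, the finitely many steps using $F_i$ start at points $w$ whose sets $\{\nu<i : g_\nu(w)\ge0\}$ are all different. For small $\varepsilon>0$, any two of these points are therefore strictly separated by one of the hyperplanes $g_\nu=-\varepsilon$ with $\nu<i$, and none of the points lies on such a hyperplane. (A constant $g_\nu$ is identically zero and is disregarded.) Hence $N(i)\le i^n$, and there are at most $h^{n+1}$ steps.

Now replace each set $I$ used by a subset indexing a basis for the span of its rows. This preserves $V_I$, $p_I$ and admissibility, so the sequence of points is unchanged. The new sets have at most $n-1$ elements, because $p_I\ne0$. Listing only the faces now used, we have $h\le(m+1)^{n-1}$, and the result follows. ∎

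## §8. An example

The following run uses one face twice. Maximize $L(x,y,z)=z$ subject to the four constraints
$$2x-z\ge0,\qquad -3x-2y+z\ge0,\qquad -x-y\ge0,\qquad -x\ge-1,$$
numbered in this order. We list only the three faces that will be used.

| Face | Rows $I$ | Gradient | $g_\nu$ |
|---|---|---|---|
| $F_1$ | $\{2,3\}$ | $\frac13(1,-1,1)$ | $\frac13(-x+y+2z)$ |
| $F_2$ | $\{1\}$ | $\frac25(1,0,2)$ | $\frac15(-2x+z)$ |
| $F_3=D$ | $\varnothing$ | $(0,0,1)$ | $0$ |

From $w^0=(-1,0,-3)$ the algorithm may take these steps.

| From | To | Face | $S$ | $B$ in binary |
|---|---|---|---|---|
| $(-1,0,-3)$ | $(-1,0,-2)$ | $F_3$ | $\{3\}$ | 001 |
| $(-1,0,-2)$ | $(0,0,0)$ | $F_2$ | $\{2\}$ | 010 |
| $(0,0,0)$ | $(1,-1,1)$ | $F_1$ | $\{1\}$ | 100 |
| $(1,-1,1)$ | $(1,-1,2)$ | $F_3$ | $\{1,3\}$ | 101 |

The last point is a solution, since $z\le2x\le2$ on $D$. The rate of ascent falls and then rises again, while $B$ increases throughout.

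## §9. Motion in the steepest direction

Thurber's closing result [8, Theorem 9] concerns the steepest feasible direction, which by Corollary 1 is that of $v(w)$. It too follows from (1).

**Theorem 4.** *If each step from a point $w$ uses the gradient $v(w)$, then the lengths of the gradients used decrease strictly. In particular, no face is used twice.*

**Proof.** Let $w'=w+\lambda v$ and $w''=w'+\lambda'v'$ be consecutive steps. Apply (2) to $u=w''-w\in C(w)$. Since $(p-v)\cdot v=0$, we get $(p-v)\cdot v'\le0$. As $v'\ne v$, identity (1) now gives
$$|v'|^2\le|v|^2-|v'-v|^2<|v|^2.\qquad∎$$
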